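\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The convergence profile of conditional Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Sequential Monte Carlo (cSMC) is the Markov kernel with which the particle Gibbs sampler updates a hidden path. It is known to be stable when the number of particles $N$ grows linearly with the time horizon $n$. We determine its actual speed of convergence. For every initial path and every number of iterations, the total variation distance to the target equals an explicit tail probability up to an error $O(\sqrt{\Gamma n}/N)$, where $\Gamma$ is the forgetting time of the model. Negative binomial and gamma profiles arise as limits. We also prove matching upper and lower bounds on the geometric rate. For strongly mixing models, all $n$, and all $N$ above a constant, the mixing time is $\exp\{S_n/N+O(1+n/N^2)\}$. Here $S_n$ is a sum of second moments, which replace the supremum norms in the known minorization bounds. Among linear scalings, $N\sim S_n/\log 2$ gives the fastest convergence per unit of work.
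\end{abstract}

\section{Introduction}

Bayesian inference for a hidden Markov model (HMM) requires samples from the law $\pi$ of the hidden path $X_{0:n}$ given the data. The particle Gibbs sampler of Andrieu, Doucet and Holenstein \cite{ADH} produces them with a conditional Sequential Monte Carlo (cSMC) step. It runs $N$ particles alongside the current path and returns one line of the resulting genealogy. This defines a kernel $P$ that leaves $\pi$ invariant for every $N\ge1$. However, the returned line tends to merge with the current path, whose early part then survives the update. To choose $N$ one needs to know how
\[
d(x,m)=\|P^m(x,\cdot)-\pi\|_{\rm TV},\qquad d(m)=\sup_x d(x,m)
\]
depend on $n$, $N$ and the number of iterations $m$.

Chopin and Singh \cite{CS} proved uniform ergodicity by coupling. Kuhlenschmidt and Singh \cite{KS} treated cSMC as a perturbed particle filter and obtained $d(m)\le (Cn/N)^m$ under mixing assumptions. Del Moral, Kohn and Patras \cite{DKP} obtained a bound of the same form, together with expansions of $P^m$ in powers of $1/N$. These are sharp when $n/N\to0$.

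Outside that regime, the best bounds we know of are the minorizations of Andrieu, Lee and Vihola \cite{ALV} and Lindsten, Douc and Moulines \cite{LDM}. In the form given in \cite[Theorem 1]{LDM}, they yield
\begin{equation}\label{eq:known}
d(m)\le\Big(1-\prod_{k=0}^n\frac{N}{N+2B_k-1}\Big)^m .
\end{equation}
The constants satisfy $B_k\ge\|h_k\|_\infty$, where $h_k$ is the density of the smoothing law of $X_k$ with respect to its predictive law. When $N$ is proportional to $n$, \eqref{eq:known} shows that the rate of convergence does not degenerate. It does not identify the rate or the effect of the initial path.

\subsection{Contributions}

We identify both, under the assumptions of \cite{KS} and for an initial law without atoms. Let
\[
b_k=\int h_k(x_k)\,\pi(dx),\qquad S_n=\sum_{k=0}^nb_k,\qquad \lambda_k=\frac1N\sum_{j=k}^nb_j,\qquad \omega=\frac{\sqrt{\Gamma(n+1)}}{N}.
\]
The forgetting time $\Gamma$, defined in \eqref{eq:Gamma}, never exceeds $n+1$ and is bounded for strongly mixing models.

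The first result (Theorem \ref{thm:rate} and Corollary \ref{cor:rate}) is a two-sided version of the stability theorem of \cite{KS}. It shows that the geometric rate $\rho=\lim_m d(m)^{1/m}$ and the mixing time satisfy
\[
1-\rho=\exp\{-S_n/N+O(\omega+\omega^2)\},\qquad \log t_{\rm mix}=S_n/N+O(1+\omega^2).
\]
This holds whenever $\omega$ is small. If the potentials are bounded below, it holds for all $n$ as soon as $N/\Gamma$ exceeds a constant. Thus the correct replacement for $2B_k-1$ in \eqref{eq:known} is $b_k$, even from the worst initial path.

The second result (Theorem \ref{thm:profile}) gives the distance itself. For all $n,N,m$ and all initial paths $x$,
\[
\big|d(x,m)-\P(U_0+\dots+U_n\ge m)\big|\le C\omega,
\]
where the $U_k$ are independent nonnegative integers with $\P(U_k>i)=(1-e^{-h_k(x_k)/N})(1-e^{-\lambda_k})^i$. For $N$ proportional to $n$, the error vanishes as soon as $\Gamma=o(n)$. For bounded $\Gamma$ it vanishes when $n=o(N^2)$, and this range cannot be enlarged.

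The proofs follow the part of the initial path that has survived so far. Each time it shortens, the rest of the path is redrawn from a law that is close to the equilibrium entrance law of a reversible killed chain. Reversibility then determines the waiting time until the next shortening, so errors do not accumulate with the number of iterations.

Several tools are borrowed. The particle system conditioned on two paths is due to \cite{ALV}. The treatment of conditioned particles as a perturbation follows \cite{KS}, and the local error estimates are of the type developed in \cite{DM}. The use of Kac's identity for exit times of reversible chains is classical, see \cite{AB}. We also use the standard corrector and Lindeberg replacement methods.

Section 2 fixes the notation. Section 3 studies a particle system with two conditioned paths, and Section 4 uses it to decompose $P$. Section 5 proves the bounds on the rate, and Section 6 proves the profile and its limits. Section 7 compares the results with earlier work and gives examples showing where they end.

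\section{Definitions and notation}

Let $\mathcal X$ be a standard Borel space, $\eta_0$ a probability measure on it without atoms, $q$ a Markov kernel, and $G_0,\dots,G_n$ nonnegative potentials. In an HMM, $G_k$ is the likelihood of the $k$th observation. The target is
\[
\pi(dx)\propto\eta_0(dx_0)G_0(x_0)\prod_{k=1}^nq(x_{k-1},dx_k)G_k(x_k).
\]
A \emph{path} always means an $x\in\mathcal X^{n+1}$ with $G_k(x_k)>0$ for all $k$. We write $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$.

\begin{algorithm}[cSMC with input $x$]\label{alg}
Set $X_k^0=x_k$ and $A_k^0=0$ for all $k$.
\begin{itemize}
\item Draw $X_0^1,\dots,X_0^N$ independently from $\eta_0$.
\item For $k=0,\dots,n-1$, and independently for $i=1,\dots,N$, choose $A_k^i=j\in\{0,\dots,N\}$ with probability proportional to $G_k(X_k^j)$ and draw $X_{k+1}^i\sim q(X_k^{A_k^i},\cdot)$.
\item Choose $I_n=j\in\{0,\dots,N\}$ with probability proportional to $G_n(X_n^j)$. Set $I_k=A_k^{I_{k+1}}$ for $k<n$ and return $X'=(X_k^{I_k})_{0\le k\le n}$.
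\end{itemize}
\end{algorithm}

The law of $X'$ is $P(x,\cdot)$. We use one known fact about this kernel: it is $\pi$-reversible and is a positive semidefinite operator on $L^2(\pi)$ \cite[Theorem 1(a)]{ALV}; see also \cite{CS}.

For $k\le l\le n$ define $Q_{l,l}={\rm Id}$ and $Q_{k,l}f=G_k\,qQ_{k+1,l}f$. Put $p_{l+1,l}=1$ and $p_{k+1,l}=qQ_{k+1,l}G_l$ for $k<l$, and let
\[
H_{k,l}=G_k\,p_{k+1,l},\qquad \Phi_{k,l}\mu=\frac{\mu Q_{k,l}}{\mu Q_{k,l}(1)},\qquad \eta_k=\Phi_{0,k}\eta_0 .
\]
We assume the following throughout.
\begin{itemize}
\item[(A1)] There is $\underline g\in(0,1]$ with $p_{k+1,l}(u)\ge\underline g\,p_{k+1,l}(u')$ for all $k<l\le n$ and $u,u'\in\mathcal X$.
\item[(A2)] There are $a,c>0$ with $G_k\le a$ for all $k$, $qG_k\ge1/c$ for $k\ge1$, and $\eta_0(G_0)\ge1/c$.
\end{itemize}
These are the three constants in the bound of \cite[Section 5]{KS}. We list $c$ among the hypotheses because it depends on how the potentials are normalised. Set $\alpha=ac/\underline g\ge1$.

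Let $\mathcal M_0=\{\eta_0\}$, and for $k\ge1$ let $\mathcal M_k$ be the set of mixtures of the measures $q(u,\cdot)$. For $\mu\in\mathcal M_k$ we have $\mu(H_{k,l})\ge c^{-1}\underline g\|p_{k+1,l}\|_\infty$, so
\begin{equation}\label{eq:H}
\|H_{k,l}\|_\infty\le\alpha\,\mu(H_{k,l}).
\end{equation}
The time $k$ marginal of $\pi$ has density $h_k=H_{k,n}/\eta_k(H_{k,n})$ with respect to $\eta_k$. Hence $b_k=\eta_k(h_k^2)$, and \eqref{eq:H} gives
\begin{equation}\label{eq:h}
h_k\le\alpha,\qquad 1\le b_k\le\alpha,\qquad \mu(h_k)\ge1/\alpha\quad(\mu\in\mathcal M_k).
\end{equation}
Write
\[
r_k(x)=\frac{h_k(x_k)}N,\qquad \Lambda_k(x)=\sum_{j=k}^nr_j(x),\qquad \lambda_k=\sum_{j=k}^n\frac{b_j}N,\qquad\lambda=\lambda_0=\frac{S_n}N,
\]
with the conventions $\Lambda_{n+1}=\lambda_{n+1}=0$ and $r_{-1}=1$. Let $\Pi_{-1}(x,\cdot)=\pi$. For $k\ge0$, the law $\pi$ conditioned on the coordinates $0,\dots,k$ is
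\[
\Pi_k(x,dy)=\frac{\delta_{x_{0:k}}(dy_{0:k})}{p_{k+1,n}(x_k)}\prod_{j>k}q(y_{j-1},dy_j)G_j(y_j).
\]

For $k<l$ let $M_{k,l}(u,\cdot)=\Phi_{k+1,l}(q(u,\cdot))\in\mathcal M_l$ and $\beta_{k,l}=\sup_{u,u'}\|M_{k,l}(u,\cdot)-M_{k,l}(u',\cdot)\|_{\rm TV}$. Set $\beta_{k,k}=1$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{i=0}^n\ \max_{0\le k\le n-i}\beta_{k,k+i},\qquad \omega=\frac{\sqrt{\Gamma(n+1)}}N,\qquad \eps=\omega+\omega^2 .
\end{equation}
Always $1\le\Gamma\le n+1$, so $1/N\le\Gamma/N\le\omega$. Suppose the strong mixing condition $q(u,\cdot)\ge\epsilon_0q(u',\cdot)$ holds for all $u,u'$. The kernel $M_{k,l}$ is a product of $l-k$ kernels of the form $q(u,dv)\varphi(v)/q\varphi(u)$, and each has Dobrushin coefficient at most $1-\epsilon_0^2$. In this case $\Gamma\le\epsilon_0^{-2}$.

Constants $C,C_1,C_2,\dots$ and those implicit in $O(\cdot)$ depend only on $\alpha$, and $C$ may change from line to line. A factor $e^{O(\eps)}$ in front of a measure stands for a density lying between $e^{-C\eps}$ and $e^{C\eps}$. We fix a sufficiently large $C_0=C_0(\alpha)$, on which the other constants do not depend. Several statements concern the range
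\begin{itemize}
\item[(R)] $N\ge C_0\Gamma$, and either $N\ge C_0\sqrt{n+1}$ or $G_k\ge1/c$ for all $k$.
\end{itemize}
Note that (R) holds whenever $\omega\le1/C_0$.

\section{Perturbation by two conditioned paths}

We begin with a single time step. Call $\psi:\mathcal M_l\to\mathbb R$ \emph{regular} if
\[
\psi(\mu)=c_1\frac{\mu(h_l^2)}{\mu(h_l)^2}+\frac{c_2}{\mu(h_l)},\qquad |c_1|,|c_2|\le2\alpha .
\]
By \eqref{eq:h}, this is a function of $(\mu(h_l),\mu(h_l^2))\in[1/\alpha,\alpha]\times[0,\alpha^2]$ whose derivatives of order at most two are bounded by $C$. For $k<l$ and $\mu(G_k)>0$,
\begin{equation}\label{eq:flow}
\Phi_{k,l}\mu(f)=\frac{\mu(H_{k,l-1}M_{k,l}f)}{\mu(H_{k,l-1})}.
\end{equation}
So $\Phi_{k,l}\mu$ and $\eta_l$ are both mixtures of the measures $M_{k,l}(u,\cdot)$. It follows that for regular $\psi$,
\begin{equation}\label{eq:forget}
|\psi(\Phi_{k,l}\mu)-\psi(\eta_l)|\le C\beta_{k,l}\qquad(\mu\in\mathcal M_k,\ k\le l).
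\end{equation}

\begin{lemma}\label{lem:step}
Let $\mu\in\mathcal M_k$. Let $\zeta$ be the empirical measure of $N+1$ points, of which one or two are fixed points of $\{G_k>0\}$ and the others are independent with law $\mu$.
\begin{itemize}
\item[(a)] If $l>k$ and $\psi$ is regular on $\mathcal M_l$, then $D=\psi(\Phi_{k,l}\zeta)-\psi(\Phi_{k,l}\mu)$ satisfies $|\E D|\le C\beta_{k,l}/N$ and $\E D^2\le C\beta_{k,l}^2/N$.
\item[(b)] The variable
\[
L=\frac N{N+1}\,\frac{\mu(h_k)}{\zeta(h_k)\vee(2\alpha)^{-1}}
\]
satisfies $\E L=1+O(1/N)$ and $\E(L-1)^2\le C/N$. If there are two fixed points $u,u'$, then
\[
\E L=1+\frac1N\Big(\frac{\mu(h_k^2)}{\mu(h_k)^2}-\frac{h_k(u)+h_k(u')}{\mu(h_k)}\Big)+O(N^{-2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $\|f\|_\infty\le C$, then $(\zeta-\mu)(f)$ has mean $O(1/N)$, second moment ${\rm Var}_\mu(f)/N+O(N^{-2})$, and third and fourth moments $O(N^{-2})$.

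(a) Let $\|f\|_\infty\le1$. Put $H=H_{k,l-1}/\mu(H_{k,l-1})$ and $\tilde f=M_{k,l}f-\Phi_{k,l}\mu(f)$. Then $H\le\alpha$, $|\tilde f|\le2\beta_{k,l}$ and $\mu(H\tilde f)=0$. By \eqref{eq:flow}, the difference $D_f=\Phi_{k,l}\zeta(f)-\Phi_{k,l}\mu(f)$ equals $\zeta(H\tilde f)/\zeta(H)$. Therefore $|D_f|\le2\beta_{k,l}$ and
\[
D_f=\zeta(H\tilde f)+D_f\,(1-\zeta(H)).
\]
This identity first gives $\E D_f^2\le C\beta_{k,l}^2/N$. With the Cauchy--Schwarz inequality it then gives $|\E D_f|\le C\beta_{k,l}/N$. Apply these bounds to $h_l/\alpha$ and $h_l^2/\alpha^2$, and expand $\psi$ to first order with a quadratic remainder.

(b) Put $V=\zeta(h_k)/\mu(h_k)-1$, so that $|V|\le C$. If $V\ge-1/2$, the truncation is inactive by \eqref{eq:h}, and $(1+1/N)L=1/(1+V)$. If $V<-1/2$, we still have $L\le C$. In both cases
\[
(1+1/N)L=1-V+V^2-V^3+O(V^4).
\]
The claims follow from the moment bounds above. With two fixed points, use
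\[
\E V=\frac1{N+1}\Big(\frac{h_k(u)+h_k(u')}{\mu(h_k)}-2\Big),\qquad \E V^2=\frac1N\Big(\frac{\mu(h_k^2)}{\mu(h_k)^2}-1\Big)+O(N^{-2}).\qedhere
\]
\end{proof}

Now fix $-1\le k\le n$ and two paths $x,y$ with $x_{0:k}=y_{0:k}$. We define a particle system, with expectation $\E^k_{x,y}$, starting from $\mu_0=\eta_0$. For $j\le k$, let $\zeta_j$ be the empirical measure of $x_j$ and $N$ independent draws from $\mu_j$. For $j>k$, let it be the empirical measure of $x_j$, $y_j$ and $N-1$ such draws. In both cases $\mu_{j+1}=\Phi_{j,j+1}\zeta_j$. Let $\mathcal F_j=\sigma(\zeta_0,\dots,\zeta_j)$ and
\[
W_k=\frac{h_k(x_k)}{(N+1)\zeta_k(h_k)}\prod_{j=k+1}^n\frac{N\mu_j(h_j)}{(N+1)\zeta_j(h_j)},
\]
where the first factor is omitted if $k=-1$. Let $W_k^\circ\le W_k$ be obtained by replacing each $\zeta_j(h_j)$ with $\zeta_j(h_j)\vee(2\alpha)^{-1}$.

\begin{lemma}\label{lem:product}
If $N\ge C_0\Gamma$, then
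\[
\E^k_{x,y}W_k^\circ=r_k(x)\exp\{\lambda_{k+1}-\Lambda_{k+1}(x)-\Lambda_{k+1}(y)+O(\eps)\}.
\]
\end{lemma}

\begin{proof}
Write $\E=\E^k_{x,y}$, and let $L_j$ be the variable of Lemma \ref{lem:step}(b) at time $j$. For $l>k$ define the regular functional
\[
\psi_l(\mu)=\frac{\mu(h_l^2)}{\mu(h_l)^2}-\frac{h_l(x_l)+h_l(y_l)}{\mu(h_l)},\qquad\text{so that}\quad\psi_l(\eta_l)=b_l-h_l(x_l)-h_l(y_l).
\]
For $j>k$ introduce the corrector
\[
F_j(\mu)=\frac1N\sum_{l=j}^n\{\psi_l(\Phi_{j,l}\mu)-\psi_l(\eta_l)\},\qquad F_{n+1}=0 .
\]
By \eqref{eq:forget}, $|F_j|\le C\Gamma/N\le1/2$. Let $D=F_{j+1}(\mu_{j+1})-F_{j+1}(\Phi_{j,j+1}\mu_j)$. By Lemma \ref{lem:step}(a), given $\mathcal F_{j-1}$ this variable has mean $O(\Gamma N^{-2})$ and $L^2$ norm $O(\Gamma N^{-3/2})$. Writing $L_jD=D+(L_j-1)D$, we get $\E[L_jD\mid\mathcal F_{j-1}]=O(\Gamma N^{-2})$. Lemma \ref{lem:step}(b) now gives
\begin{align*}
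\E[L_j(1+F_{j+1}(\mu_{j+1}))\mid\mathcal F_{j-1}]
&=1+\psi_j(\mu_j)/N+F_{j+1}(\Phi_{j,j+1}\mu_j)+O(\Gamma N^{-2})\\
&=1+\psi_j(\eta_j)/N+F_j(\mu_j)+O(\Gamma N^{-2})\\
&=(1+F_j(\mu_j))\exp\{\psi_j(\eta_j)/N+O(\Gamma N^{-2})\}.
\end{align*}
Iterating from $j=n$ down to $j=k+1$ yields
\[
\E\Big[\prod_{j>k}L_j\Bigm|\mathcal F_k\Big]=\exp\{\lambda_{k+1}-\Lambda_{k+1}(x)-\Lambda_{k+1}(y)+O(\Gamma/N+\omega^2)\}.
\]
This settles the case $k=-1$.

For $k\ge0$, the remaining factor of $W_k^\circ$ is $r_k(x)L_k\psi(\mu_k)$, where $\psi(\mu)=1/\mu(h_k)$. We have $\E[L_k\mid\mathcal F_{k-1}]=1+O(1/N)$. By Lemma \ref{lem:step}(a), the telescoping sum
\[
\psi(\mu_k)-1=\sum_{j<k}\{\psi(\Phi_{j,k}\zeta_j)-\psi(\Phi_{j,k}\mu_j)\}
\]
has mean $O(\Gamma/N)$. The remaining factor therefore has mean $r_k(x)e^{O(\Gamma/N)}$.
\end{proof}

The same method controls exponential moments under the target.

\begin{lemma}\label{lem:exp}
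Let $-1\le k\le n$ and $f(y)=\sum_{j>k}s_j(h_j(y_j)-b_j)$, where $|s_j|\le s$. If $\Gamma s$ is below a small constant depending on $\alpha$, then
\[
|\Pi_kf|\le C\Gamma s,\qquad \Pi_k(e^f)=(1+\Pi_kf)\exp\Big\{O\Big(\Gamma s\sum_{j>k}|s_j|\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
For $0\le j<l$, the mean of $h_l(y_l)$ under $\Pi_j(x,dy)$ is $M_{j,l}(h_l^2)(x_j)/M_{j,l}(h_l)(x_j)$. By \eqref{eq:h} and \eqref{eq:flow} it is within $C\beta_{j,l}$ of $b_l$. Under $\Pi_{-1}$ the mean is $b_l$. Let $f_j$ be the $j$th summand of $f$ and put $F_j=\Pi_j\sum_{l>j}f_l$. Then $|F_j|\le C\Gamma s\le1/2$ and $\Pi_{j-1}(f_j+F_j)=F_{j-1}$. Hence
\[
\Pi_{j-1}\big(e^{f_j}(1+F_j)\big)=1+F_{j-1}+O(\Gamma s|s_j|)=(1+F_{j-1})e^{O(\Gamma s|s_j|)}.
\]
Iterate from $j=n$, where $F_n=0$, down to $j=k+1$.
\end{proof}

\section{Decomposition at the coalescence time}

In Algorithm \ref{alg}, let $\sigma=\max\{k:I_k=0\}$, with $\sigma=-1$ if there is no such $k$. The output agrees with the input on the coordinates $0,\dots,\sigma$. Define
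\[
K_k(x,dy)=\P_x(\sigma=k,\,X'\in dy),\qquad R_k=\sum_{j\ge k}K_j,\qquad\kappa_k(x)=\P_x(\sigma<k)=1-R_k1(x).
\]
We also write $\zeta_j$ for the empirical measure of $X_j^0,\dots,X_j^N$ in the algorithm. For $k=-1$, the next identity is the doubly conditional representation of \cite[Section 4]{ALV}.

\begin{lemma}\label{lem:exact}
For $-1\le k\le n$ and any event $\mathcal A$ determined by $\zeta_0,\dots,\zeta_n$,
\[
\P_x(\sigma=k,\,X'\in dy,\,\mathcal A)=\E^k_{x,y}[W_k1_{\mathcal A}]\,\Pi_k(x,dy).
\]
Consequently $R_k$ is self-adjoint on $L^2(\pi)$, and on $L^2(\Pi_k(x,\cdot))$ for every path $x$.
\end{lemma}

\begin{proof}
Let $k\ge0$. The event $\{\sigma=k\}$ splits into $N^{n-k}$ events according to the value of $(I_{k+1},\dots,I_n)\in\{1,\dots,N\}^{n-k}$. Fix one value, and call the positions of the selected particles $y_j$. For each $j\ge k$, the choice of the particle at $y_j$, as an ancestor or as the final index, has probability $G_j(y_j)/((N+1)\zeta_j(G_j))$. For $j<n$, the other $N-1$ free particles at time $j+1$ are conditionally independent with law $\Phi_{j,j+1}\zeta_j$. The left side of the identity is therefore
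\[
N^{n-k}H_{k,n}(x_k)\,\Pi_k(x,dy)\ \E^k_{x,y}\Big[1_{\mathcal A}\prod_{j=k}^n\frac1{(N+1)\zeta_j(G_j)}\Big].
\]
Substitute $\zeta_j(G_j)=\zeta_j(H_{j,n})/\mu_{j+1}(H_{j+1,n})$ for $j<n$, and $G_n=H_{n,n}$, to obtain $W_k$. For $k=-1$ the argument is the same, with the product starting at $j=0$ and $\eta_0(H_{0,n})$ in place of $H_{k,n}(x_k)$.

For $j\ge k$, the measures $\pi(dy)\Pi_j(y,dy')$ and $\Pi_k(x,dy)\Pi_j(y,dy')$ are symmetric in $(y,y')$. So is the function $\E^j_{y,y'}W_j$. This proves the last statement.
\end{proof}

Put $\varrho_k=e^{\lambda_k}\kappa_k$ for $0\le k\le n$ and $\varrho_{-1}=\varrho_0$. Define
\[
\nu_k(x,dy)=\varrho_k(y)\,\Pi_k(x,dy),\qquad \delta=\tfrac16(N+1)^{-\alpha-1}(n+1)^{-3/2}.
\]
Both $r_k(x)$ and $\nu_k(x,\cdot)$ depend on $x$ only through $x_{0:k}$. The following theorem says that $K_k$ is nearly of rank one once $x_{0:k}$ is fixed.

\begin{theorem}\label{thm:decomp}
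Assume {\rm(R)}. For $-1\le k\le n$,
\begin{gather}
\kappa_{k+1}=\exp\{-\Lambda_{k+1}+O(\eps)\},\label{eq:kappa}\\
\Pi_k\varrho_k=e^{O(\eps)},\qquad \big\{\Pi_k(\varrho_k-1)^2\big\}^{1/2}\le e^{C\eps}-1,\label{eq:flat}\\
K_k(x,dy)=\kappa_{k+1}(x)\big\{e^{O(\eps)}r_k(x)\,\nu_k(x,dy)+E_k(x,dy)\big\},\label{eq:rank}
\end{gather}
where $E_k(x,\cdot)$ is a nonnegative measure of mass at most $\delta$.
\end{theorem}

\begin{proof}
Let $f=\lambda_{k+1}-\Lambda_{k+1}$. Lemma \ref{lem:exp} gives $\Pi_k(e^{tf})=(1+t\Pi_kf)e^{O(\omega^2)}$ for $t=1,2$, with $|\Pi_kf|\le C\Gamma/N$. On expanding $(e^f-1)^2$, the leading terms $(1+2\Pi_kf)-2(1+\Pi_kf)+1$ cancel. Thus
\begin{equation}\label{eq:ef}
\Pi_k(e^f)=e^{O(\eps)},\qquad \Pi_k(e^f-1)^2\le e^{C\omega^2}-1 .
\end{equation}

Let $K_k^\circ(x,dy)=\E^k_{x,y}[W^\circ_k]\,\Pi_k(x,dy)\le K_k(x,dy)$. Lemma \ref{lem:product} and \eqref{eq:ef} give $K_k^\circ1=r_ke^{-\Lambda_{k+1}+O(\eps)}$. For $j\ge0$ we have $r_je^{-\Lambda_{j+1}}=e^{O(1/N)}(e^{-\Lambda_{j+1}}-e^{-\Lambda_j})$. Summing,
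\begin{equation}\label{eq:kcirc}
\kappa^\circ_{k+1}:=\sum_{j=-1}^kK_j^\circ1=\exp\{-\Lambda_{k+1}+O(\eps)\}.
\end{equation}

Next we bound the effect of the truncation. Let $\mathcal A$ be the event that $\zeta_j(h_j)<(2\alpha)^{-1}$ for some $j$. Since $W_j-W_j^\circ\le W_j1_{\mathcal A}$, Lemma \ref{lem:exact} gives $\sum_j(K_j-K_j^\circ)1(x)\le\P_x(\mathcal A)$. We claim that
\begin{equation}\label{eq:bad}
\P_x(\mathcal A)\le\delta\,\kappa^\circ_{k+1}(x).
\end{equation}
If $G_j\ge1/c$ for all $j$, then $h_j\ge1/\alpha$ and $\mathcal A$ is empty. Otherwise $n+1\le N^2/C_0^2$. On $\mathcal A$, for some $j$ the average of $h_j$ over the $N$ free particles is below $2/(3\alpha)$, whereas its conditional mean is at least $1/\alpha$. Hoeffding's inequality gives $\P_x(\mathcal A)\le N^2e^{-2N/(9\alpha^4)}$. Since $\Gamma\le N$, we have $\eps\le1+2(n+1)/N$. So \eqref{eq:kcirc} gives
\[
\delta\,\kappa^\circ_{k+1}\ge\delta\,e^{-C-C(n+1)/N}\ge\tfrac16(N+1)^{-\alpha-4}e^{-C-CN/C_0^2}.
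\]
As $N\ge C_0$, claim \eqref{eq:bad} follows when $C_0$ is large.

Now \eqref{eq:kappa} follows from \eqref{eq:kcirc} and \eqref{eq:bad}. It implies $\varrho_k=e^{f+O(\eps)}$, because $\lambda_k-\Lambda_k=f+O(1/N)$ for $k\ge0$. Then \eqref{eq:flat} follows from \eqref{eq:ef} and the inequality $(e^{u^2}-1)^{1/2}\le e^{u+u^2}-1$, valid for $u\ge0$. Finally, Lemma \ref{lem:product} now reads $K_k^\circ=e^{O(\eps)}\kappa_{k+1}r_k\nu_k$. This is \eqref{eq:rank} with $E_k=(K_k-K_k^\circ)/\kappa_{k+1}$.
\end{proof}

We now iterate the algorithm from $X^{(0)}=x$. Let $X^{(t)}$ and $\sigma_t$ be the output and the coalescence time of iteration $t$. Define
\[
T_k=\min\{t\ge1:\sigma_t<k\},\qquad\Delta_k=T_k-T_{k+1},\qquad T=T_0 .
\]
Thus $1=T_{n+1}\le T_n\le\dots\le T_0$, and $T$ is the first time at which the whole initial path has been replaced. Under (R) these times are almost surely finite, by \eqref{eq:kappa}. Since $\eta_0$ has no atoms and $X_0^{(m)}=x_0$ on $\{T>m\}$,
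\begin{equation}\label{eq:lower}
d(x,m)\ge\P_x(T>m).
\end{equation}
We have $\P_y(T_k>i)=R_k^i1(y)$ and $\P_y(T_k=i+1)=R_k^i\kappa_k(y)$. Self-adjointness of $R_k$ therefore gives Kac's identity: for $0\le k\le n$ and $i\ge0$,
\begin{equation}\label{eq:kac}
\int\nu_k(x,dy)\,\P_y(T_k>i)=e^{\lambda_k}\int\Pi_k(x,dy)\,\P_y(T_k=i+1).
\end{equation}

\begin{lemma}\label{lem:wait}
Assume {\rm(R)}. For $0\le k\le n$ and every bounded $\varphi\ge0$ with $\varphi(0)=0$,
\[
\E_x[\varphi(\Delta_k)\mid T_{k+1}]=e^{O(\eps)}r_k(x)\int\nu_k(x,dy)\,\E_y\varphi(T_k)+\vartheta,\qquad0\le\vartheta\le\delta\sup_y\E_y\varphi(T_k).
\]
\end{lemma}

\begin{proof}
Condition on $T_{k+1}=t$ and $X^{(t-1)}=x'$. Then $x'_{0:k}=x_{0:k}$, and the event $\{\sigma_t=k,\ X^{(t)}\in dy\}$ has conditional probability $K_k(x',dy)/\kappa_{k+1}(x')$. On this event $\Delta_k$ has the law of $T_k$ under $\P_y$. If $\sigma_t<k$, then $\Delta_k=0$. Apply \eqref{eq:rank} and average over $x'$.
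\end{proof}

\section{Sharp error bounds and uniform ergodicity}

We first bound the generating function of $T$. The constants in the proof come from solving the Riccati equation suggested by \eqref{eq:kac} and Lemma \ref{lem:wait}.

\begin{lemma}\label{lem:pgf}
There is a constant $C_2$ with the following property. Assume {\rm(R)}, and let $0<\gamma\le e^{-\lambda-C_2\eps}$ and $0<v<1$. Then $z=(1-v\gamma)/(1-\gamma)$ satisfies
\[
\sup_x\E_xz^{T-1}\le e\,\min(1/v,\,N+1)^\alpha .
\]
\end{lemma}

\begin{proof}
Choose $C_1$ so that the factor $e^{O(\eps)}$ of Lemma \ref{lem:wait}, multiplied by $e^{b_k/N}$, is at most $e^{C_1\eps}$. Let $D\ge1$ be a large constant depending on $\alpha$, and put
\[
\xi=\sqrt{\frac{\Gamma}{n+1}}\le1,\qquad\lambda'=\lambda+D\omega,\qquad z_*=1+\frac{e^{-3\xi-C_1\eps}}{e^{\lambda'}-1}.
\]
Since $\xi\lambda'\le(\alpha+D)\omega$,
\[
\frac{z_*}{z_*-1}\le e^{\lambda'+C_1\eps}\big\{1+(e^{3\xi}-1)(1-e^{-\lambda'})\big\}\le e^{\lambda'+C_1\eps+20\xi\lambda'}\le e^{\lambda+C_2\eps}
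\]
for a suitable $C_2$. Thus $\gamma/(1-\gamma)\le z_*-1$. The $z$ of the statement is $1+(1-v)\gamma/(1-\gamma)$, so it suffices to prove the bound for $z=1+(1-v)(z_*-1)$.

Define $\bar\lambda>\lambda'$ by $e^{\bar\lambda}-1=(e^{\lambda'}-1)/(1-v)$. Then $z-1=e^{-3\xi-C_1\eps}/(e^{\bar\lambda}-1)$. Set
\[
s_k=\frac{e^{-\xi}}{N(e^{\bar\lambda-\lambda_{k+1}}-1)},\qquad J_k=\frac{e^{\bar\lambda}-1}{e^{\bar\lambda}-e^{\lambda_k}}.
\]
From $\bar\lambda-\lambda\ge D\omega\ge1/N$ and the definition of $\bar\lambda$ we get
\begin{equation}\label{eq:sizes}
\Gamma s_k\le\xi/D,\qquad z\le N+1,\qquad J_0\le\min(1/v,\,N+1).
\end{equation}
Since $b_j/N=\lambda_j-\lambda_{j+1}$, comparison with an integral gives
\begin{equation}\label{eq:integral}
\sum_{j\ge k}s_jb_j\le e^{-\xi}\int_0^{\lambda_k}\frac{du}{e^{\bar\lambda-u}-1}=e^{-\xi}\log J_k .
\end{equation}

Let $g_{k,t}(x)=\E_xz^{(T_k\wedge t)-1}$. We show by induction on $t\ge1$ that for all $k$ and $x$,
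\begin{equation}\label{eq:claim}
g_{k,t}(x)\le\exp\Big\{\xi+\sum_{j\ge k}s_jh_j(x_j)\Big\}.
\end{equation}
The right side is at most $eJ_0^\alpha$, by \eqref{eq:integral} and $h_j\le\alpha b_j$. So the lemma will follow from \eqref{eq:sizes} by letting $t\to\infty$.

For $t=1$ the left side of \eqref{eq:claim} is $1$. Assume \eqref{eq:claim} for $t$. By Lemma \ref{lem:exp}, \eqref{eq:sizes} and \eqref{eq:integral}, if $D$ is large then
\[
\Pi_kg_{k,t}\le\exp\Big\{\xi+\frac{C\xi}D+\Big(1+\frac{C\xi}D\Big)\sum_{j>k}s_jb_j\Big\}\le e^{2\xi}J_{k+1}.
\]
Take $\varphi(i)=z^{i\wedge t}-1$. By \eqref{eq:kac},
\[
\int\nu_k(x,dy)\,\E_y\varphi(T_k)=(z-1)\sum_{i=0}^{t-1}z^i\int\nu_k(x,dy)\,\P_y(T_k>i)\le(z-1)e^{\lambda_k}\,\Pi_kg_{k,t}(x).
\]
The main term in Lemma \ref{lem:wait} is therefore at most
\[
r_k(x)\,(z-1)\,e^{C_1\eps+\lambda_{k+1}+2\xi}J_{k+1}=s_kh_k(x_k).
\]
The remainder is at most $\delta z\,eJ_0^\alpha\le(n+1)^{-3/2}\le\xi/(n+1)$. Because $T_{k+1}\ge1$, we have $T_k\wedge(t+1)\le\{T_{k+1}\wedge(t+1)\}+\{\Delta_k\wedge t\}$. Hence
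\[
g_{k,t+1}(x)\le g_{k+1,t+1}(x)\exp\{s_kh_k(x_k)+\xi/(n+1)\}.
\]
Starting from $g_{n+1,t+1}=1$, this gives \eqref{eq:claim} for $t+1$.
\end{proof}

\begin{theorem}\label{thm:rate}
There is $C=C(\alpha)$ such that, under {\rm(A1)}, {\rm(A2)} and {\rm(R)}, for all $m\ge1$,
\[
(1-\gamma_+)^m\ \le\ d(m)\ \le\ 30\,e^{C\eps}\,(1+m\gamma_-)^\alpha\,(1-\gamma_-)^m,
\]
where $\gamma_\pm=\min\{1,\exp(-S_n/N\pm C\eps)\}$.
\end{theorem}

\begin{proof}
Write $R=R_0$ and $\kappa=\kappa_0$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. By \eqref{eq:flat}, $\pi(\kappa)=e^{-\lambda+O(\eps)}$.

\emph{Lower bound.} By \eqref{eq:lower}, $d(m)\ge\langle1,R^m1\rangle$. It remains to show that $\langle1,R^m1\rangle\ge(1-\pi(\kappa))^m$. This is the Mulholland--Smith inequality \cite{MS}, whose short proof we recall. Let $u=R1>0$. The Markov kernel $R(x,dy)/u(x)$ is reversible for $\tilde\pi=u\pi/\pi(u)$. Let $(\tilde X_i)$ be the corresponding stationary chain. Two applications of Jensen's inequality give
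\[
\langle1,R^m1\rangle=\pi(u)\,\E\prod_{i=1}^{m-1}u(\tilde X_i)\ge\pi(u)\,e^{(m-1)\tilde\pi(\log u)}\ge\pi(u)^m .
\]

\emph{Contraction in $L^2$.} Let $\gamma_1=e^{-\lambda-C_2\eps}$. By Lemma \ref{lem:pgf}, $z^m\|R^m1\|_\infty$ is bounded in $m$ for each $1<z<1/(1-\gamma_1)$. The norm of the symmetric kernel $R^m$ on $L^2(\pi)$ equals $\|R\|^m$ and is at most $\|R^m1\|_\infty$. Hence $\|R\|\le1-\gamma_1$. By \eqref{eq:rank},
\[
P(x,dy)\ge e^{-C\eps}\Big\{R(x,dy)+\frac{\kappa(x)\kappa(y)}{\pi(\kappa)}\pi(dy)\Big\}.
\]
Take $f\in L^2(\pi)$ and add a constant so that $\pi(\kappa f)=0$. Integrating $\frac12(f(x)-f(y))^2$ against $\pi(dx)$ times each side gives
\[
\langle f,(I-P)f\rangle\ge e^{-C\eps}\langle f,(I-R)f\rangle\ge e^{-C\eps}\gamma_1{\rm Var}_\pi(f).
\]
Since $P$ is positive semidefinite, its norm on centred functions is at most $1-\gamma$. Here $\gamma=e^{-\lambda-C_3\eps}$, and $C_3\ge C_2$ is any sufficiently large constant.

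\emph{Upper bound.} Condition on $T=t$ and $X^{(t-1)}=x'$. Then $X^{(t)}$ has law $K_{-1}(x',\cdot)/\kappa(x')$. By \eqref{eq:flat} and \eqref{eq:rank}, this law is $\varrho\pi+E$, where $E\ge0$ has mass at most $\delta$ and $\|\varrho-1\|_{L^2(\pi)}\le\chi:=e^{C_3\eps}-1$, after enlarging $C_3$. Its difference from $\pi$ is $(\varrho-\pi(\varrho))\pi+(E-E(1)\pi)$. The $L^2$ contraction applies to the first part, and the definition of $d$ to the second. Therefore
\begin{equation}\label{eq:renewal}
d(x,m)\le\P_x(T>m)+\sum_{t=1}^m\P_x(T=t)\big\{\chi(1-\gamma)^{m-t}+\delta\,d(m-t)\big\}.
\end{equation}

Let $0<v<1$, $z=(1-v\gamma)/(1-\gamma)$ and $g=\sup_x\E_xz^{T-1}$. We have $z\le1/(1-\gamma)$ and $\gamma\le\min(e^{-1/N},e^{-C_3\eps})$. Hence $z\le N+1$ and $z\chi\le e^{C_3\eps}$. Lemma \ref{lem:pgf} then gives $\delta zg\le1/2$. Multiplying \eqref{eq:renewal} by $z^m$, we obtain
\[
z^md(m)\le2ge^{C_3\eps}+\tfrac12\max_{j<m}z^jd(j).
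\]
By induction, $z^md(m)\le4ge^{C_3\eps}\le4e^{1+C_3\eps}v^{-\alpha}$ for all $m$. Given $m\ge1$, take $v=1/(1+m\gamma)$. Then $(1-v\gamma)^{-1}\le1+1/m$, so $z^{-m}\le e(1-\gamma)^m$. Since $4e^2<30$, the theorem follows with $C=C_3$.
\end{proof}

Let $t_{\rm mix}=\min\{m:d(m)\le1/4\}$ and $\rho=\lim_md(m)^{1/m}$. The limit exists because $2d(m)$ is submultiplicative.

\begin{corollary}\label{cor:rate}
Under {\rm(A1)}, {\rm(A2)} and {\rm(R)},
\[
1-\rho=\exp\Big\{-\frac{S_n}N+O(\eps)\Big\},\qquad\log t_{\rm mix}=\frac{S_n}N+O\Big(1+\frac{\Gamma n}{N^2}\Big).
\]
Suppose that $n\to\infty$ with $\alpha$ fixed, $\Gamma=o(n)$ and $N\sim S_n/\ell$, where $0<\ell<\infty$. Then $\rho\to1-e^{-\ell}$, and the number of particles spent per unit decrease of $\log d(m)$ satisfies
\[
\frac N{\log(1/\rho)}\sim\frac{S_n}{-\ell\log(1-e^{-\ell})}.
\]
The right side has its unique minimum at $\ell=\log2$.
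\end{corollary}

\begin{proof}
Theorem \ref{thm:rate} gives $\gamma_-\le1-\rho\le\gamma_+$ and $3/(4\gamma_+)\le t_{\rm mix}\le1+C(1+\eps)/\gamma_-$. In the stated limit $\omega\to0$, since $S_n\ge n+1$. With $w=e^{-\ell}$, it remains to maximise $\log w\,\log(1-w)$, which is symmetric about $1/2$. Its derivative has the sign of $(1-w)\log(1-w)-w\log w$. This function is strictly concave on $(0,1/2)$ and vanishes at both ends, so it is positive there.
\end{proof}

\section{Limit theorem for the distance to equilibrium}

Fix a path $x$ and write $r_k=r_k(x)$ and $w_k=e^{-\lambda_k}$. Let $U_0,\dots,U_n$ be independent random variables with values in $\{0,1,\dots\}$ and
\[
\P(U_k>i)=(1-e^{-r_k})(1-w_k)^i,\qquad i\ge0 .
\]
The variable $U_k$ models $\Delta_k$. With probability about $r_k$, the surviving part of $x$ is at some stage exactly $x_{0:k}$. It then stays so for a geometric time of mean $1/w_k$, which does not depend on $x$.

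\begin{theorem}\label{thm:profile}
There is $C=C(\alpha)$ such that, under {\rm(A1)} and {\rm(A2)}, for all $n\ge0$, $N\ge1$, $m\ge0$ and all paths $x$,
\[
\Big|\,\|P^m(x,\cdot)-\pi\|_{\rm TV}-\P(U_0+\dots+U_n\ge m)\Big|\le C\,\frac{\sqrt{\Gamma(n+1)}}N .
\]
\end{theorem}

\begin{proof}
We may assume $\omega\le1/C_0$, since otherwise the bound is trivial. Then (R) holds and $\eps\le2\omega$. By \eqref{eq:lower} and \eqref{eq:renewal},
\[
0\le d(x,m)-\P_x(T>m)\le\chi+\delta\le C\omega .
\]
It remains to compare $T=1+\sum_k\Delta_k$ with $1+\sum_kU_k$.

\emph{One waiting time.} Fix $0\le k\le n$ and drop the index from $R_k,\kappa_k,\varrho_k,w_k$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\Pi_k(x,\cdot))$. Since $R1=1-\kappa$,
\[
R^i1-(1-w)^i=\sum_{j=0}^{i-1}(1-w)^{i-1-j}R^j(w-\kappa).
\]
Take the inner product with $\varrho=\kappa/w$ and use self-adjointness:
\[
\int\nu_k(x,dy)\,\P_y(T_k>i)-(1-w)^i=(1-w)^i\langle1,\varrho-1\rangle+\sum_{j=0}^{i-1}(1-w)^{i-1-j}\langle R^j\kappa,1-\varrho\rangle .
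\]
The functions $R^j\kappa$ are nonnegative and sum to $1$. So by \eqref{eq:flat},
\[
\sum_{j\ge0}|\langle R^j\kappa,1-\varrho\rangle|\le\langle1,|\varrho-1|\rangle\le C\omega .
\]
The difference above is therefore at most $C\omega$ in absolute value for each $i$, and these absolute values have sum at most $C\omega/w$.

Define $e_k(i)=\P_x(\Delta_k>i\mid T_{k+1})-\P(U_k>i)$ for $i\in\mathbb Z$. It vanishes for $i<0$. Combine the preceding bounds with Lemma \ref{lem:wait} and $1-e^{-r_k}=r_k(1+O(1/N))$. This shows that $e_k=e_k'+e_k''$, where
\begin{equation}\label{eq:errors}
|e_k''|\le\delta,\qquad\sup_i|e_k'(i)|\le C\omega r_k,\qquad\sum_i|e_k'(i)|\le C\omega r_k/w_k .
\end{equation}

\emph{Replacement.} Take the $U_j$ independent of the chain, and put $Z_k=\sum_{j<k}U_j$. Then
\begin{align*}
\P_x(T>m)-\P(1+Z_{n+1}>m)&=\sum_{k=0}^n\big\{\P(T_k+Z_k>m)-\P(T_{k+1}+Z_{k+1}>m)\big\}\\
&=\sum_{k=0}^n\E\,e_k(m-T_{k+1}-Z_k).
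\end{align*}
The terms $e_k''$ contribute at most $(n+1)\delta\le\omega$.

For the terms $e_k'$, let $J=\min\{j:U_j>0\}$, with $J=n+1$ if there is no such $j$. On $\{J\ge k\}$ use the second bound in \eqref{eq:errors}. Given $J=j<k$, the variable $Z_k$ is independent of the chain and has a geometric variable of parameter $w_j$ as an independent summand. It thus takes no value with probability above $w_j$, and we use the third bound in \eqref{eq:errors}. Since all $b_i\ge1$, we have $w_j/w_k\le e^{-(k-j)/N}$. Altogether the terms $e_k'$ contribute at most
\[
C\omega\Big\{\sum_{k=0}^nr_k\,\P(J\ge k)+\E\sum_{k>J}r_ke^{-(k-J)/N}\Big\}.
\]
In the first sum, $r_k\P(J\ge k)\le e^{r_k}\P(J=k)$, so this sum is at most $e^{\alpha/N}$. The second is at most $(\alpha/N)\sum_{i\ge1}e^{-i/N}\le\alpha$. This completes the proof.
\end{proof}

\begin{remark}
The absence of atoms was used only in \eqref{eq:lower}, so all upper bounds on $d$ hold without it. In general, $d(x,m)\ge\P_x(T_k>m)-\pi\{y:y_{0:k}=x_{0:k}\}$. For $\omega\le1/C_0$, Lemma \ref{lem:wait} gives $\P_x(T_k\ne T)\le Ck/N$. So Theorem \ref{thm:profile} holds for every $\eta_0$, including on finite spaces, with the additional error $\min_k\big(Ck/N+\pi\{y:y_{0:k}=x_{0:k}\}\big)$.
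\end{remark}

For $0<z<1$, the generating function of $U_k$ is
\begin{equation}\label{eq:Upgf}
\E z^{U_k}=1-(1-e^{-r_k})\phi(\lambda_k),\qquad\phi(u)=\frac{1-z}{1-z+ze^{-u}}.
\end{equation}
If $r_k=b_k/N$ for all $k$, this equals $e^{-r_k}(1-z+zw_{k+1})/(1-z+zw_k)$. The product then telescopes, and $\P(\sum_kU_k\ge m)=(1-e^{-\lambda})^m$. Other initial paths give other shapes.

\begin{corollary}\label{cor:limit}
Consider a sequence of models, particle numbers and paths $x$, with $\alpha$ fixed and $\omega\to0$. Suppose that for some $\theta>0$ and every $L>0$,
\[
\max_{k\le\min(n,LN)}\ \frac1N\Big|\sum_{j=0}^k\big(h_j(x_j)-\theta b_j\big)\Big|\to0 .
\]
\begin{itemize}
\item[(a)] If $S_n/N\to\ell\in(0,\infty)$, then for every $m$,
\[
d(x,m)\to\sum_{j\ge m}\binom{j+\theta-1}{j}e^{-\theta\ell}(1-e^{-\ell})^j .
\]
\item[(b)] If $S_n/N\to\infty$, then $d(x,\lceil te^{S_n/N}\rceil)\to\P(\mathcal G_\theta>t)$ for every $t>0$, where $\mathcal G_\theta$ has the gamma law with shape $\theta$ and scale $1$.
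\end{itemize}
\end{corollary}

\begin{proof}
Since $\omega\to0$, we have $N\to\infty$. By \eqref{eq:Upgf},
\[
-\log\E z^{\sum_kU_k}=(1+O(1/N))\sum_kr_k\phi(\lambda_k).
\]
Consider the measure that puts mass $r_k$ at $\lambda-\lambda_k$ for each $k$. Consecutive atoms are between $1/N$ and $\alpha/N$ apart, so every unit interval has mass at most $2\alpha$. By hypothesis this measure converges vaguely to $\theta$ times Lebesgue measure on $[0,\ell)$, where $\ell=\infty$ in case (b).

In case (a) the sum therefore tends to $\theta\int_0^\ell\phi(u)\,du=\theta\log\{(1-z)e^\ell+z\}$. This identifies the limit of $\sum_kU_k$ as the stated negative binomial law.

In case (b) take $z=\exp(-se^{-\lambda})$ with $s>0$. Then $\phi(\lambda-u)\to s/(s+e^u)$ locally uniformly, and eventually $\phi(\lambda-u)\le2se^{-u}$ for all $u\ge0$. So the sum tends to $\theta\log(1+s)$, and $e^{-\lambda}\sum_kU_k$ converges in law to $\mathcal G_\theta$.

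In both cases, Theorem \ref{thm:profile} gives the conclusion.
\end{proof}

\section{Discussion}

When $N\ge C_0(n+1)$, condition (R) is automatic and $\eps\le2(n+1)/N$. Theorem \ref{thm:rate} then gives $d(m)\le(C(n+1)/N)^m$, which is the bound of \cite{KS} up to the value of the constant. If moreover $\Gamma=o(n)$ and $n/N\to0$, it gives the exact constant in the rate, $\rho\sim S_n/N$. Unlike the bound of \cite{KS} and the expansions of \cite{DKP}, our results remain informative when $n/N$ is large.

In comparison with \eqref{eq:known}, we have $b_k\le\|h_k\|_\infty\le2B_k-1$, and the last inequality is strict unless $h_k=1$ $\eta_k$-almost everywhere. A better one-step minorization would not close the gap. Indeed, by \eqref{eq:kappa}, if $P(x,\cdot)\ge\epsilon\pi$ for all $x$ then
\[
\epsilon\le\inf_x\kappa_0(x)=\exp\Big\{-\frac1N\sum_k\|h_k\|_\infty+O(\eps)\Big\}.
\]
The chain does better because it replaces a bad path piece by piece. In Corollary \ref{cor:limit}, the initial path changes the shape $\theta$ but not the time scale $e^{S_n/N}$.

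For example, let $\eta_0$ and every $q(u,\cdot)$ be uniform on $(0,1]$, and let $G_k(u)=u$. Then $\Gamma=1$, $B_k=2$ and $b_k=4/3$. For $N\ll n\ll N^2$, bound \eqref{eq:known} gives a mixing time of order at most $e^{3n/N}$. The true order is $e^{4n/(3N)}$, and the worst path has a gamma profile of shape $3/2$. For $N=n\to\infty$, the rate in \eqref{eq:known} tends to $1-e^{-3}\approx0.95$, while $\rho\to1-e^{-4/3}\approx0.74$.

The quantity $S_n-(n+1)$ is the asymptotic relative variance of the particle estimate of the likelihood. It also governs the lognormal limit of that estimate for $N$ proportional to $n$ \cite{BDD}. Since $\pi(\kappa_0)=e^{-\lambda+O(\eps)}$, the optimum in Corollary \ref{cor:rate} can be recognised without knowing $S_n$: in equilibrium, the state at time $0$ changes in half of the iterations. Yang, Chapman and Sherlock \cite{YCS} also tune $N$ through this update frequency, using a simplifying assumption on the weights.

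Two examples show that neither $\Gamma$ nor $n$ can be left out of the condition $\omega\to0$.
\begin{itemize}
\item Let $G_k\equiv1$ and $q(u,\cdot)=\eta_0$, so that $\Gamma=1$. Lemma \ref{lem:exact} gives $K_{-1}(x,\cdot)=\gamma\pi$ with $\gamma=(1+1/N)^{-n-1}$. Hence $d(x,m)=(1-\gamma)^m$. For $n+1=N^2$ we have $\gamma=e^{-\lambda+1/2+o(1)}$, so the profile $(1-e^{-\lambda})^m$ is no longer asymptotically correct.
\item Let $\eta_0$ be uniform on $[0,2)$, and let $q(u,\cdot)$ be uniform on whichever of $[0,1)$ and $[1,2)$ contains $u$. Take $G_k\equiv1$ for $k<n$, and $G_n$ equal to $1$ on the first interval and $1/3$ on the second. Then $\Gamma=n+1$ and $b_k=5/4$. For $n+1=tN$, Lemma \ref{lem:exact} gives $P(x,\cdot)\ge\frac23e^{-t}\pi$. For $x\in[0,1)^{n+1}$, however, $r_k\ge b_k/N$ and so $\P(\sum_kU_k\ge m)\ge(1-e^{-5t/4})^m$. For large fixed $t$, the profile is therefore wrong however large $N$ is.
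\end{itemize}

We have not optimised the dependence of the constants on $\alpha$, and the results give no sharp information when $N<C_0\Gamma$. When $n$ is of order $N^2$ or larger, and (R) holds, we identify the logarithm of the mixing time but not the profile. Finally, the argument relies on the fact that cSMC always retains an initial segment of the reference path. Backward sampling removes this feature and defines a different kernel, which mixes much faster for fixed $N$ \cite{LSV,KLSV} but requires the transition density to be evaluated.

\end{document}
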